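# On formula-dependent partial liftings for random 3-SAT: certificates of polynomial weight appear at $n^{7/5+o(1)}$ clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial lifting of a 3-SAT formula is a semidefinite programming (SDP) relaxation whose matrix variable is indexed by a chosen family of products of $\pm1$ variables. We study uniform random formulas on $n$ variables and allow the family to depend on the formula in any way. All our results hold with high probability. With a constant times $(n\ln n)^{7/5}$ clauses, a linearly sized family proves that every assignment violates at least $n$ clauses. With at most $n^{7/5-\varepsilon}$ clauses, no family of at most $\exp(n^\delta)$ products gives a bound above $\exp(-n^\delta)$, where $\delta=\delta(\varepsilon)>0$. In this range, sum-of-squares refutations over $\pm1$ variables need exponential weight, even when combined with branching on parities. Weight charges both for monomials and for the magnitude of coefficients. For unrestricted coefficients we prove an exponential lower bound on the number of monomials up to $n^{4/3-\varepsilon}$ clauses.

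**Key words:** Satisfiability problem, Semidefinite programming, Partial liftings, Sums of squares, Random formulas

## 1. Introduction

A satisfiable propositional formula has a short certificate, namely a truth assignment. For unsatisfiable formulas no such certificate is known in general. The standard test case is uniform random 3-SAT with $n$ variables and $m$ clauses, which is unsatisfiable with high probability once $m/n$ is a large constant.

Semidefinite programming (SDP) supplies certificates of unsatisfiability through duality. De Klerk, van Maaren and Warners [8] introduced a relaxation indexed by the variables. The liftings of Lasserre [16] are indexed by all products of a given number of variables, and quickly become too large to solve. Anjos [2,3] proposed *partial* liftings, indexed by a selection of products of $\pm1$ variables, and tested linearly sized ones on random 3-SAT. His work raises the question of how much a good selection can achieve.

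For complete liftings the answer is known. With $m\le n^{3/2-\varepsilon}$ clauses they need products of $n^{\Omega(\varepsilon)}$ variables [10,15,21]. Over $0/1$ variables, degree bounds can be converted into bounds on the number of monomials [5]. Over $\pm1$ variables this fails, because a few long products can carry out parity reasoning; see [4] for Tseitin instances. Sokolov [22] nevertheless proved exponential bounds over $\pm1$ variables, for random formulas with longer clauses. The lower bounds for general SDP formulations [14,17,19] concern one feasible region that serves many instances, so they do not cover a family selected for the given formula.

Outside SDP, Feige, Kim and Ofek [9] showed that random formulas with $O(n^{7/5})$ clauses have polynomial-size certificates. We are not aware of a published proof system in which this exponent has been shown to be optimal.

We show that $7/5$ is the exact exponent for partial liftings, provided that exponentially small bounds are disregarded. The certificates of [9] fit into a linearly sized partial lifting when $m\ge c_*(n\ln n)^{7/5}$. Our main result is the converse. For $m\le n^{7/5-\varepsilon}$, with high probability a single assignment of moments is feasible for *every* partial lifting of dimension at most $\exp(n^\delta)$, and it violates the clauses by at most $\exp(-n^\delta)$ in total. Hence every sum-of-squares refutation over $\pm1$ variables has exponentially many monomials or an exponentially large coefficient. This is not a bound on bit size, since a coefficient with $n^\delta$ digits is already exponentially large. For $m\le n^{4/3-\varepsilon}$ we remove the restriction on coefficients.

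The proof leaves a random set $W$ of variables, of density $\beta$, unassigned. Every product that meets $W$ gets moment zero, which cuts a partial lifting into blocks of small degree. This requires $\beta\gg m^2/n^3$. If $W$ is truly random, the remaining two-literal clauses force $\beta m\ll n$, and the argument stops at $n^{4/3}$. We go further by making $W$ itself part of a pseudo-distribution. The constraint then relaxes to $\beta^2m\ll n$, which gives $n^{7/5}$.

Several tools come from earlier work. The pseudo-distribution is obtained by pseudo-calibration [6]. Approximating a noisy positive semidefinite function by low-degree squares is the approach of Kothari and Lin [14] and of Pelleriti and Pokutta [19], following [17]. Their noise flips bits, which would violate clauses, so we prove a version for the deletion of clauses. We also use induction in the style of Kim and Vu [13], closures in the style of Alekhnovich and Razborov [1], and random ball carving [7].

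Section 2 fixes the notation, and Section 3 constructs the linearly sized relaxation. Section 4 treats truly random $W$. Section 5 constructs the pseudo-distribution, and Section 6 derives the main theorem. Section 7 lists open questions.

## 2. Formulation and previous results

We write $1$ for TRUE and $-1$ for FALSE. A clause $C$ has a set $V(C)$ of three variables and literals $s_{C,i}x_i$, with $s_{C,i}=\pm1$. It is violated exactly when
$$f_C(x)=\tfrac18\prod_{i\in V(C)}(1-s_{C,i}x_i)$$
equals $1$, and otherwise $f_C(x)=0$. We put $x^S=\prod_{i\in S}x_i$ and write $I\oplus J$ for the symmetric difference. Numbers $y_S$ define a linear functional by $L(x^S)=y_S$.

An *index family* for a formula $\Phi$ is a family $\mathcal A$ of sets of variables that contains all singletons and all subsets of each $V(C)$. Its partial lifting is
$$\operatorname{val}(\mathcal A)=\min\Big\{\sum_{C\in\Phi}L(f_C)\ :\ y_\emptyset=1,\ \ Y=(y_{I\oplus J})_{I,J\in\mathcal A}\succeq0\Big\}.$$
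This is a lower bound on the number of clauses violated by any assignment, as in [24]. Each term is nonnegative because $f_C^2=f_C$. Thus $\operatorname{val}(\mathcal A)>0$ exactly when the system with the equations $L(f_C)=0$, which is the form used in [2], is infeasible. We identify all entries of $Y$ with the same symmetric difference, so our negative results also hold when only some of these identifications are imposed. The smallest index family is at least as strong as the three relaxations compared in [2].

A *refutation* is an identity on $\{\pm1\}^n$ of the form
$$-1=\sum_k g_k^2+\sum_{C\in\Phi}h_Cf_C.\tag{1}$$
Its *weight* is $\sum_k\|g_k\|_1^2+\sum_C\|h_C\|_1$, where $\|\cdot\|_1$ is the sum of the absolute values of the coefficients.

Suppose that $v=\operatorname{val}(\mathcal A)>0$. Since $Y=I$ is strictly feasible, duality gives $\sum f_C-v=\sum g_k^2$ with each $g_k$ supported on $\mathcal A$. Comparing constant terms shows that the squares of all coefficients of the $g_k$ sum to at most $m/8$. Hence there is a refutation of weight at most $2m|\mathcal A|/v$.

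A random formula consists of $m$ independent uniform elements of the set $\mathcal C$ of all $8\binom n3$ clauses. We write "whp" for "with probability tending to $1$". In the lower bounds we put $\Delta=m/n$ for the largest $m$ allowed, and use the formula that contains each clause independently with probability $p=2\Delta n/|\mathcal C|$. The two models can be coupled so that the second contains the first whp, and our conclusions pass to subformulas.

The symbol $c_0$ denotes a constant that may depend on $\varepsilon$ and may change from line to line. Large parameters are rounded where integers are needed.

An *even cover* is a nonempty set of clauses in which every variable occurs an even number of times. We use the following result of Hsieh, Kothari and Mohanty.

**Theorem 1.** *[12, Theorem 3.1] There is a constant $B$ such that, for $6\le r\le n/B$, any $Bn\sqrt{n/r}\,\ln n$ clauses contain an even cover of size at most $r\log_2n$.*

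## 3. Construction of a linearly sized relaxation

This section expresses the certificates of [9], in the form given in [11], as a partial lifting. Let $m=\lceil c_*(n\ln n)^{7/5}\rceil$. For a larger formula we use its first $m$ clauses.

Apply Theorem 1 repeatedly, without looking at the signs, until fewer than $m/2$ clauses remain. This gives at least $m/(2\ell)$ disjoint even covers of size at most $\ell=O((n\ln n)^3/m^2)$. For each cover $C_1,\dots,C_k$, add the sets $I_t=V(C_1)\oplus\dots\oplus V(C_t)$ to the smallest index family. The resulting family $\mathcal A$ has at most $n+5m+1$ members. Let $b_C$ be the product of the three signs of $C$.

**Lemma 1.** *If $y$ is feasible and one of these covers has $\prod_t b_{C_t}=-1$, then $\sum_t(1-b_{C_t}y_{V(C_t)})\ge2$.*

*Proof.* Let $\sigma_t=b_{C_1}\cdots b_{C_t}$. The polynomial $g=(1-\sigma_{t-1}x^{I_{t-1}})(1-b_{C_t}x^{V(C_t)})$ is supported on $\mathcal A$ and satisfies $g^2=4g$. So $L(g)\ge0$, which reads
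$$1-\sigma_ty_{I_t}\le(1-\sigma_{t-1}y_{I_{t-1}})+(1-b_{C_t}y_{V(C_t)}).$$
Sum over $t$ and use $I_0=I_k=\emptyset$. □

Whp at least $m/(5\ell)$ of the covers have sign $-1$. On the other hand, expanding $f_C$ gives
$$\sum_C(1-b_Cy_{V(C)})=8\sum_CL(f_C)+L(q_1)-L(q_2),$$
where $q_1$ is the sum of all literals and $q_2$ is the sum of all products of two literals from the same clause.

We have $\mathbb E\|q_1\|_1\le\sqrt{3mn}$. The matrix of $q_2$ is a sum of $m$ independent, bounded, centred matrices, with total variance $O(m/n)$. By the matrix Bernstein inequality [23], its norm is $O(\sqrt{(m/n)\ln n})$ whp. Therefore, for every feasible $y$,
$$8\sum_CL(f_C)\ge\frac{2m}{5\ell}-O(\sqrt{mn\ln n}).$$
For large $c_*$ the right-hand side exceeds $\sqrt{mn\ln n}$. We only identified entries of $Y$ within $O(m)$ submatrices of order at most eight. This proves the following.

**Theorem 2.** *There is a constant $c_*$ such that, for $m\ge c_*(n\ln n)^{7/5}$, whp some partial lifting of dimension at most $n+5m+1$, with $O(m)$ linear constraints, has value at least $n$. In particular there is a refutation of weight $O(m^2)$.*

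## 4. Exact feasibility below $n^{4/3}$ clauses

We first use a truly random restriction, in the spirit of [22]. Let $0<\varepsilon\le1/10$ and
$$\Delta=n^{1/3-\varepsilon},\qquad\beta=n^{-1/3},\qquad d=n^{1/3+\varepsilon/2},\qquad D=n^{1/3+\varepsilon}.$$
Two variables are *neighbours* if they share a clause. Whp every variable has $O(\Delta)$ neighbours.

Let $W_0$ contain each variable independently with probability $\beta$, and let $W$ consist of the elements of $W_0$ with no neighbour in $W_0$. Replace each clause $C$ by the equation stating that an odd number of its literals outside $W$ are true. This equation has the form $x^{V(C)\setminus W}=\pm1$, has two or three variables, and implies $C$.

Let $\mathcal E$ be the event that both of the following hold.

- (a) In any $t\le D$ equations, at least $\varepsilon t/2$ variables occur exactly once.
- (b) No variable has more than $K=\lceil3/\varepsilon\rceil$ neighbours in $W_0$.

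Since $\beta\Delta=n^{-\varepsilon}$, (b) holds whp. If (a) fails for $t$ equations, $k$ of which have length two, then they involve at most $(3t-k)/2+\varepsilon t/4$ variables. The sum over the $k$ omitted variables of the probability that all lie in $W_0$ is at most $(\beta n+k)^k$. So the expected number of such sets of equations is at most
$$c_0^t\,(n/t)^{\varepsilon t/4}\big(\Delta\sqrt{t/n}\big)^{t-k}(\beta\Delta)^k\le(c_0n^{-\varepsilon/4})^t.$$
Hence whp the formula is such that $\Pr_{W_0}(\mathcal E)\ge1/2$. Fix such a formula.

Let $|S|=d$, and suppose that $\mathcal E$ holds and $W\cap S=\emptyset$. One possibility is $|W_0\cap S|<\beta d/2$, which has probability at most $e^{-\beta d/8}$. Otherwise, by (b), a greedy choice gives $u=\beta d/(4K+4)$ disjoint pairs of neighbours in $W_0$, each meeting $S$. This has probability at most $(c_0d\Delta\beta^2)^u/u!\le e^{-u}$.

Now let $|\mathcal A|\le\exp(n^{\varepsilon/3})$. As $\beta d=n^{\varepsilon/2}$, we can choose $W_0$ so that $\mathcal E$ holds and $W$ meets every set $I\oplus J$, with $I,J\in\mathcal A$, of size greater than $d$.

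Following [10,21], put $y_S=\pm1$ if the equation $x^S=\pm1$ is a product of at most $D/3$ of our equations, and $y_S=0$ otherwise. By (a) the product is unique. If $y_{I\oplus J}\ne0$, then $I\oplus J$ avoids $W$ and so has size at most $d$. By (a) the product then has at most $2d/\varepsilon$ factors.

It follows that the relation $y_{I\oplus J}\neq0$ is transitive on $\mathcal A$, with multiplicative signs. So $Y$ is block diagonal with positive semidefinite blocks of rank one. On each $V(C)$ the moments are those of a distribution that satisfies the equation of $C$, so $L(f_C)=0$. By the Cauchy–Schwarz inequality, also $L(x^If_C)=0$ for $I\in\mathcal A$. Thus $L$ contradicts any identity (1) whose $g_k$ and $h_C$ are supported on $\mathcal A$.

**Theorem 3.** *Let $0<\varepsilon\le1/10$ and $m\le n^{4/3-\varepsilon}$. Whp, $\operatorname{val}(\mathcal A)=0$ for every index family with at most $\exp(n^{\varepsilon/3})$ members. Every refutation, whatever its coefficients, then uses at least $\frac12\exp(n^{\varepsilon/3})$ monomials.*

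## 5. Construction of a pseudo-distribution on partial assignments

### 5.1. Deleting Clauses

We identify a formula with its indicator vector $\eta\in\{0,1\}^{\mathcal C}$. The notations $F^{=k}$, $F^{\le k}$ and $F^{>k}$ refer to the expansion of a function in the orthonormal products
$$\chi_J=\prod_{C\in J}\frac{\eta_C-p}{\sqrt{p(1-p)}}.$$
For matrix-valued $F$, we write $\|F\|_s$ for the $L^s$ norm of its Frobenius norm.

Let $p'=e^\tau p\le1/2$. Deleting each clause of a formula $\eta'$ of density $p'$ with probability $1-e^{-\tau}$ gives a formula $\eta=\omega\eta'$ of density $p$, where the $\omega_C$ are independent bits. Define $(P_\tau A)(\eta')=\mathbb E_\omega A(\omega\eta')$. These operators are contractions in $L^2$, and $P_\sigma P_\tau=P_{\sigma+\tau}$.

Let $\mathcal S_k$ be the cone of functions $F^TF$, where $F$ has degree at most $k$ and any number of rows. Then $P_\tau\mathcal S_k\subseteq\mathcal S_k$.

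**Lemma 2.** *Let $\pi=(1-e^{-\tau})/(1-p)$. For every $F$ and $k$ we have $\|(P_\tau F)^{>k}\|_2^2\le e^{-\tau k}\|F\|_2^2$. Moreover $P_\tau(F^TF)=G^TG+A$, where $A\succeq0$ and*
$$\mathbb E\operatorname{tr}A\le\|F^{>k}\|_2^2+e^{-\pi k/3}\|F\|_2^2,\qquad\|G^{>4k}\|_2^2\le e^{-\pi k/2}\|F\|_2^2.$$
*If $\tau\ge2$, then also $\|G^{>l}\|_2^2\le(2e^{-\tau/2})^l\|F\|_2^2$ for all $l\ge4k$.*

*Proof.* A direct calculation gives
$$\chi_C(\eta)=\sqrt{1-\pi}\,\chi_C(\eta')+\sqrt\pi\,\zeta_C,$$
where $\zeta_C$ is the multiple of $(\omega_C-e^{-\tau})\eta'_C$ of norm one. Since $1-\pi\le e^{-\tau}$, the first claim follows.

Substituting this expression expands $F(\eta)$ in the functions $\zeta_H\chi_{J\setminus H}(\eta')$ with $H\subseteq J$. These functions are orthonormal, and each has degree at most $|J|$ in $\eta'$. The squared norm of the coefficient of $\chi_J$ is shared among the sets $H$ according to the law $|H|\sim\operatorname{Bin}(|J|,\pi)$.

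Let $F_1$ collect the terms with $|H|\le2\pi k$, and let $F_2$ collect the rest. For each fixed $\eta'$ they are orthogonal in $\omega$. Hence
$$P_\tau(F^TF)=\mathbb E_\omega F_1^TF_1+\mathbb E_\omega F_2^TF_2.$$
Let $A$ be the second term, and let $G$ stack the matrices $\sqrt{\Pr(\omega)}\,F_1$. The two displayed estimates are Chernoff bounds. For the last one, if $|J|\ge4k$ then $\Pr(|H|\le|J|/2)\le2^{|J|}(1-\pi)^{|J|/2}$. □

We need a theorem of Bourgain [18, Theorem 10.39]: on any product probability space, $\|F^{\le k}\|_8\le c_8^k\|F\|_8$ with an absolute constant $c_8$. It extends to vector-valued $F$ by pairing $F$ with a Gaussian vector.

**Lemma 3.** *There is an absolute constant $\tau$ with the following property. Let $\nu>0$, let $k$ be large in terms of $\nu$, and let $e^\tau p\le1/2$. If $A$ is an $N\times N$ matrix function with $0\preceq A\preceq I$, then the $L^2$ distance from $P_\tau A$ to $\mathcal S_k$ is at most $N\exp(-k^{1-\nu})$.*

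*Proof.* Fix $h$ with $h/(h+2)>1-\nu$, and let $u$ be the largest integer with $4^hu^{h+2}\le k$. Put $k_i=4^iu^{h+2}$ and $\alpha=u^h/4$. Put $\tau_i=u^{i-h}$ for $0\le i<h$, and let $\tau_h$ be a large absolute constant. Let $t_i=\tau_0+\dots+\tau_i$.

We claim that if $0\preceq A\preceq aI$ and $\mathbb E\operatorname{tr}A\le\mu$, then
$$\operatorname{dist}(P_tA,\mathcal S_k)\le\sqrt{Na\mu}\;e^{-\alpha(t-t_h)}\qquad(0\le t\le t_h+1).\tag{2}$$
The claim is made for every starting density such that the final density is at most $1/2$. It gives the lemma with $a=1$, $\mu=N$ and $\tau=\tau_h+2$.

For $t\le t_h$, (2) follows from $\|A\|_2^2\le a\mu$. For larger $t$ we use induction on $\lceil t/\tau_0\rceil$.

Let $\bar A=P_{\tau_0}A$, $F_0=\bar A/\sqrt a$ and $A_0=\bar A-\bar A^2/a$. Then
$$\bar A=F_0^TF_0+A_0,\qquad0\preceq A_0\preceq\tfrac a4I,\qquad\mathbb E\operatorname{tr}A_0\le\mu.$$
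Also $\|F_0\|_2^2\le\mu$, and $\|F_0^{>k_0}\|_2^2\le e^{-\tau_0k_0}\mu$ by Lemma 2.

For $i=1,\dots,h$, apply Lemma 2 with time $\tau_i$ and degree $k_{i-1}$ to obtain
$$P_{\tau_i}(F_{i-1}^TF_{i-1})=F_i^TF_i+A_i.$$
Both terms on the right lie between $0$ and $aI$, and $\|F_i\|_2^2\le\mu$. In this application $\pi\ge\min(\tau_i,1)/2$. The estimates of Lemma 2 therefore give $\mathbb E\operatorname{tr}A_i\le\delta_i\mu$, where
$$\delta_i=2\exp(-\tau_{i-1}k_0/6)=2\exp(-u^{i+1}/6).$$

Next we truncate $F=F_h$. We have $\|F\|_4^4\le Na\mu$ and $\|F\|_8^8\le(Na)^3\mu$. For $l>k_h$, combine
$$\|F^{=l}\|_4\le\|F^{=l}\|_2^{1/3}\|F^{=l}\|_8^{2/3}$$
with the last estimate of Lemma 2 and with Bourgain's theorem. If $\tau_h$ is large enough, summing over $l$ gives $\|F^{>k_h}\|_4\le e^{-k_h}(Na\mu)^{1/4}$. So $F^TF$ lies within $3e^{-k_h}\sqrt{Na\mu}$ of $\mathcal S_k$.

Finally,
$$P_tA=\sum_{i=0}^hP_{t-t_i}A_i+P_{t-t_h}(F^TF).$$
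By the induction hypothesis, the distance from $P_tA$ to $\mathcal S_k$ is at most the right-hand side of (2) multiplied by
$$\tfrac12e^{\alpha\tau_0}+\sum_{i=1}^h\sqrt{\delta_i}\,e^{\alpha t_i}+3e^{\alpha-k_h}.$$
The first term is $\frac12e^{1/4}<0.65$. The others tend to zero as $u\to\infty$, because $\alpha t_i=O(u^i)$. □

### 5.2. The Functional

From now on $0<\varepsilon\le1/10$ and
$$\Delta=n^{2/5-\varepsilon},\quad\beta=n^{-1/5},\quad d=n^{1/5+\varepsilon/4},\quad d_1=n^{1/5+\varepsilon/2},\quad D=n^{1/5+\varepsilon},\quad\vartheta=n^{-\varepsilon/3}.$$

Let $z\in\{-1,0,1\}^n$ have independent symmetric coordinates with $\Pr(z_i=0)=\beta$. We regard $z$ as a partial assignment. Let $W=\{i:z_i=0\}$, and let $w_i$ be the indicator of $i\in W$.

For a literal $sx_i$, put $\xi=1+\beta$ if $sz_i=1$, and $\xi=-1+\beta$ otherwise. This is a centred function of $z_i$. For a clause whose literals have values $\xi_1,\xi_2,\xi_3$, define
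$$\psi_C=(1-\beta)\xi_1\xi_2\xi_3-\gamma(\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3),\qquad\gamma=\frac{1-(1-\beta)^4}{3(1-\beta)^2}\le2\beta.$$
The value of $1+\psi_C$ depends on the number of true literals:

- with none, it is $0$;
- with two, it is $1-(1-\beta^2)^2+\gamma(1+\beta)(1-3\beta)$;
- with one or three, it is $2+O(\beta)$.

Hence $0\le1+\psi_C\le3$ and $f_C(z)(1+\psi_C)=0$.

For a function $g$ of $z$ and a set $J$ of clauses, put $a_J(g)=\mathbb E_z[g\prod_{C\in J}\psi_C]$. Define
$$\Lambda_t(g)=\sum_{|J|=t}a_J(g)\prod_{C\in J}\frac{\eta_C-p}{1-p},\qquad\Lambda=\sum_{t=0}^D\Lambda_t.$$

**Lemma 4.** *Let $p|\mathcal C|=O(\Delta n)$, let $g$ depend only on the variables in $U$, and let $|U|,t\le D$. Then*
$$\mathbb E_\eta\Lambda_t(g)^2\le\sum_{|J|=t}(2p)^ta_J(g)^2\le e^{|U|}\vartheta^t(\mathbb E|g|)^2.$$

*Proof.* The first inequality follows from orthogonality. For the second, choose one of the four terms of each $\psi_C$. A choice with $k$ quadratic terms has $3t-k$ factors $\xi$, which we call slots. It contributes nothing to $a_J(g)$ if some variable outside $U$ fills exactly one slot. Otherwise it contributes at most $8^t\gamma^k\mathbb E|g|$ in absolute value.

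Apply the Cauchy–Schwarz inequality to the $4^t$ choices. Bound the sum over $J$ by $|\mathcal C|^t/t!$ times an average over $t$ independent uniform clauses, and expose their slots in order.

Call a slot *old* if its variable lies in $U$ or in an earlier slot. In a contributing choice at least half of the slots are old. Each slot is old with conditional probability at most $2u/n$, where $u=|U|+3t$. So a given choice contributes with probability at most $(8u/n)^{(3t-k)/2}$. Summing over the choices bounds the middle expression by $(\mathbb E|g|)^2$ times
$$\frac{(c_0\Delta n)^t}{t!}\Big[\Big(\frac un\Big)^{3/2}+\beta^2\frac un\Big]^t=\frac{u^t}{t!}\Big[c_0\Delta\sqrt{u/n}+c_0\beta^2\Delta\Big]^t\le e^u(c_0n^{-\varepsilon/2})^t.$$
For large $n$ this is at most $e^{|U|}\vartheta^t$. □

Put $\varsigma=e^{-d_1}$, and define
$$\tilde{\mathbb E}g=\frac{\Lambda(g)+\varsigma\,\mathbb E_zg}{\Lambda(1)+\varsigma}.$$

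**Lemma 5.** *Whp $\Lambda(1)=1+o(1)$, and $\tilde{\mathbb E}f_C(z)\le3\varsigma$ for all $C\in\Phi$. Moreover, $\tilde{\mathbb E}g^2\ge0$ whenever $g$ is a sum of functions of at most $d_1$ variables each.*

*Proof.* By Lemma 4, $\Lambda(1)-1$ has second moment at most $2\vartheta$.

If $\eta_C=1$, the terms $J$ and $J\cup\{C\}$ of $\Lambda(f_C)$ cancel, because $f_C(1+\psi_C)=0$. Only the terms with $|J|=D$ and $C\notin J$ remain. Their sum has second moment at most $e^3\vartheta^D$. So whp $|\Lambda(f_C)|\le\varsigma$ for all $C\in\Phi$.

For positivity, let the vector $v(z)$ list the orthonormal product basis of the admissible functions $g$. Its length is $N\le(2n+1)^{d_1}$. Put $M=\Lambda(vv^T)$ and $\lambda=\max(0,-\lambda_{\min}(M))$. If $\lambda>0$, let $A(\eta)$ be the projection onto an eigenvector for $-\lambda$. Otherwise let $A(\eta)=0$.

Let $M'$ be the analogue of $M$ at density $p'=e^\tau p$, with $\tau$ as in Lemma 3. The conditional expectation of $(\eta'_C-p')/(1-p')$ given $\eta$ is $(\eta_C-p)/(1-p)$. Hence
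$$-\mathbb E\lambda=\mathbb E\operatorname{tr}(AM)=\mathbb E\operatorname{tr}\big((P_\tau A)M'\big).$$

If $Q\in\mathcal S_{D/2}$, then $Q$ has degree at most $D$. The truncation in $\Lambda$ can then be ignored, and
$$\mathbb E\operatorname{tr}(QM')=\mathbb E_{z,\eta'}\Big[v^TQv\prod_{C\in\mathcal C}\Big(1+\psi_C\frac{\eta'_C-p'}{1-p'}\Big)\Big]\ge0,$$
since every factor is nonnegative.

The entries of $vv^T$ have $L^1$ norm at most $1$, so Lemma 4 gives $\|M'\|_2\le2Ne^{d_1}$. Lemma 3 with $\nu=\varepsilon/2$ now yields
$$\mathbb E\lambda\le2N^2e^{d_1}\exp\big(-(D/2)^{1-\varepsilon/2}\big)\le e^{-2d_1}.$$
Thus $\lambda\le\varsigma$ whp, which is the last claim. □

In particular, $\tilde{\mathbb E}$ restricts to a probability distribution on any $d_1$ variables. We denote these distributions by $\widetilde{\Pr}$.

### 5.3. Concentration of the Unassigned Set

The index family may depend on the formula, so we must control $|W\cap S|$ for all small sets $S$ at once. We begin with a general inequality.

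**Lemma 6.** *Let $X=\sum_{|J|=t}a_J\prod_{C\in J}(\eta_C-p)$ have coefficients in a Euclidean space, and put $\sigma_T^2=\sum_{J\supseteq T}p^{t-|T|}\|a_J\|^2$. For $B>0$ and $\theta\ge1$,*
$$\Pr\big(\|X\|>(3\theta)^tB\ \text{ and }\ \sigma_T\le B\text{ for all }T\subseteq\Phi\big)\le2(|\mathcal C|+2)^te^{-\theta}.$$

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Order the clauses and write $X=\sum_C(\eta_C-p)X_C$, where $X_C$ collects the sets $J$ whose last element is $C$. Let $Z=(\sqrt p\,X_C)_C$.

Both $X_C$ and $Z$ have degree $t-1$. They satisfy $\sigma_T(Z)\le\sigma_T$ and $\sigma_T(X_C)\le\sigma_{T\cup\{C\}}$. Put $B'=(3\theta)^{t-1}B$. At the cost of $|\mathcal C|+1$ uses of the induction hypothesis, we may assume that $\|Z\|\le B'$ and that $\|X_C\|\le B'$ for all $C\in\Phi$.

The terms with $\|X_C\|>B'$ then have $\eta_C=0$, and contribute at most $\|Z\|^2/B'\le B'$. The remaining terms form a martingale with increments at most $B'$. Stop it before its conditional variance exceeds $B'^2$, which does not happen when $\|Z\|\le B'$. By Bernstein's inequality for martingales in Hilbert space [20], its norm exceeds $2\theta B'$ with probability at most $2e^{-\theta}$. Since $2\theta+1\le3\theta$, the induction is complete. □

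For a set $T$ of clauses, let $V(T)$ be its set of variables. A *leaf* of $T$ is a variable that lies in exactly one of its clauses.

**Lemma 7.** *Whp every $T\subseteq\Phi$ with $|T|\le D$ has $|V(T)|\ge(3/2+\varepsilon/4)|T|$, and hence at least $\varepsilon|T|/2$ leaves. Moreover, the set $\Sigma_0$ of variables that are the only leaf of such a set $T$ has size at most $n^{1/5}$.*

*Proof.* For $t\le v\le2t$, the expected number of sets of $t$ clauses on at most $v$ variables is at most
$$\big(c_0\Delta\sqrt{t/n}\big)^t(n/t)^{v-3t/2}.$$
For $v=(3/2+\varepsilon/4)t$ this is at most $(c_0n^{-\varepsilon/4})^t$, which proves the first claim.

A set with exactly one leaf has $v\le(3t+1)/2$ and $t\ge3$. Summing the same bound over $3\le t\le D$ gives $O(\Delta^3/n)=o(n^{1/5})$. □

Put
$$K=\lceil12/\varepsilon\rceil,\qquad c=\frac1{720K},\qquad\kappa=\frac c{16},\qquad q=2\lceil n^\delta\rceil,$$
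where $\delta>0$ will be chosen small in terms of $\varepsilon$. Constants implied by $O(\delta q)$ depend only on $\varepsilon$.

Given a tuple $\mathbf i\in\{1,\dots,n\}^q$ and a set $T$ of clauses, a variable is *lone* if it occurs exactly once in $\mathbf i$ and $T$ together. The tuple is *linked* if some $T\subseteq\Phi$ with $|T|\le Kq$ leaves at most $\kappa q$ lone variables.

**Lemma 8.** *Assume the conclusions of Lemma 7, and let $|S|\le3d$. The number of linked tuples in $S^q$ with more than $(1-\kappa)q$ distinct entries is at most $d^qn^{-3\kappa q+O(\delta q)}$.*

*Proof.* Take such a tuple, with set of entries $R$ and witness $T$. Let $Q$ be the set of leaves of $T$ outside $R$. Then $|Q|\le\kappa q$. An element of $R\setminus V(T)$ is lone or repeated, so $|R\cap V(T)|\ge(1-3\kappa)q\ge3q/4$. We fix $Q$, at the cost of a factor $(n+1)^{\kappa q}$.

Let $\bar T$ be the union of all sets of at most $Kq$ clauses of $\Phi$ whose leaves lie in $S\cup Q$. Then $T\subseteq\bar T$. Any union of such sets has its leaves in $S\cup Q$. Adding them one at a time and using Lemma 7, we get $|\bar T|\le8d/\varepsilon$.

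Let $H$ consist of $Q$ and the variables that lie in more than $n^c$ clauses of $\bar T$. Then $|H|=O(dn^{-c})$. Let $T^*$ be a largest set of at most $D$ clauses of $\Phi$ with $|V(T^*)\setminus H|\le\frac32|T^*|$. By Lemma 7, $|T^*|\le4|H|/\varepsilon$. Put $H^*=H\cup V(T^*)$ and $\Sigma=H^*\cup\Sigma_0$, so that $|\Sigma|=O(dn^{-c})$.

Let $\Gamma$ be the graph on the variables outside $H^*$ in which two variables are adjacent if they share a clause of $\bar T$. Its degrees are at most $2n^c$. Both $\Sigma$ and $\Gamma$ depend only on $\Phi$, $S$ and $Q$.

Split $T\setminus T^*$ into components, joining two clauses if they share a variable outside $H^*$. Suppose that a component $T_0$ has $v$ variables outside $H^*$, of which $l$ are leaves, and has $a$ occurrences of variables from $H^*$. Counting occurrences gives $3|T_0|\ge2v-l+a$. The maximality of $T^*$ gives $2v>3|T_0|$. Hence $l\ge a+1$.

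These $l$ leaves are leaves of $T$ outside $Q$, so they lie in $R$. If $l=1$, then $a=0$ and the leaf lies in $\Sigma_0$. It follows that each element of $(R\cap V(T))\setminus\Sigma$ shares its component with another element of $R\setminus H^*$. There are now two cases.

**Case 1.** At least $q/4$ elements of $R$ lie in $\Sigma$. The number of such tuples is at most $(c_0d)^qn^{-cq/4}$.

**Case 2.** At least $q/2$ elements of $R$ lie in components containing two or more elements of $R\setminus H^*$. In each such component, walk around a spanning tree of its variables in $\Gamma$, and pair the elements of $R$ consecutively in the order of first visit. This gives at least $q/6$ disjoint pairs, whose distances in $\Gamma$ sum to at most $6Kq$. So at least $q/12$ pairs are at distance at most $72K$.

Given the first element of such a pair, there are at most $(3n^c)^{72K}=O(n^{1/10})$ choices for the second. Since $d\ge n^{1/5}$, the number of such tuples is at most $(c_0qd)^qn^{-q/120}$.

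Adding the two cases and using $c/4=4\kappa$ proves the lemma. □

Put $r=\beta d=n^{\varepsilon/4}$, $c_1=\varepsilon\kappa/40$ and $\mu=rn^{-c_1}$.

**Lemma 9.** *If $\delta$ is small enough, then whp every set $S$ with $|S|\le3d$ satisfies*
$$\widetilde{\Pr}\Big(\big||W\cap S|-\beta|S|\big|>\mu\Big)\le n^{-c_1q}.$$

*Proof.* For a tuple $\mathbf i$ let $g=\prod_{j=1}^q(w_{i_j}-\beta)$. If $\mathbf i$ has $u$ distinct entries, then $\mathbb E|g|\le(2\beta)^u$. We bound $\Lambda_t(g)$ for all $n^q$ tuples at once.

First let $t>Kq$. By Lemma 4 and Chebyshev's inequality, $|\Lambda_t(g)|\le\vartheta^{t/4}\mathbb E|g|$ except with probability $e^q\vartheta^{t/2}$. Since $\vartheta^{Kq/2}\le n^{-2q}$, whp this holds for all tuples and all such $t$. These terms add up to at most $2n^{-q}\mathbb E|g|$.

Now let $t\le Kq$. To apply Lemma 6 to $\Lambda_t(g)$, we bound $\sigma_T$ for $|T|\le t$. Let $l(T)$ be the number of lone variables of $\mathbf i$ and $T$. Expand $g\prod_{C\in T}\psi_C$ into $4^{|T|}$ products.

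A product with $k$ quadratic terms has $L^1$ norm at most $8^t\gamma^k\mathbb E|g|$. It depends on at least $l(T)-k$ variables through a single centred factor. Its coefficients $a_{J'}$ with $|J'|=t-|T|$ therefore vanish unless $3(t-|T|)+k\ge l(T)$. Since $\gamma^2\le\vartheta$, Lemma 4 gives
$$\sigma_T\le c_0^{t+q}\,\vartheta^{l(T)/6}\,\mathbb E|g|.$$

Apply Lemma 6 with $\theta=n^{2\delta}$, once with $B=c_0^{t+q}\mathbb E|g|$ and once with this value multiplied by $\vartheta^{\kappa q/6}$. As $q\ln n=o(\theta)$, the union bound over all tuples and all $t\le Kq$ succeeds. We conclude that whp every tuple satisfies
$$|\tilde{\mathbb E}g|\le n^{O(\delta q)}(2\beta)^u,$$
and every unlinked tuple satisfies this bound with an extra factor $n^{-\varepsilon\kappa q/18}$.

We now sum over $S^q$. There are at most $q^q(3d)^u$ tuples with $u$ distinct entries. Up to a common factor $r^qn^{O(\delta q)}$, the contributions are as follows:

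- the tuples with $u\le(1-\kappa)q$ contribute at most $r^{-\kappa q}=n^{-\varepsilon\kappa q/4}$;
- the unlinked tuples contribute at most $n^{-\varepsilon\kappa q/18}$;
- the remaining tuples contribute at most $n^{-3\kappa q}\beta^{-\kappa q}\le n^{-2\kappa q}$, by Lemma 8.

For small $\delta$ this gives $\tilde{\mathbb E}(|W\cap S|-\beta|S|)^q\le(rn^{-2c_1})^q$. Since $q$ is even, Markov's inequality completes the proof. □

## 6. Theoretical limits of partial liftings

Fix $\delta<c_1$ as in Lemma 9, and a formula for which Lemmas 5 and 9 hold. Define $\tilde y_S=\tilde{\mathbb E}z^S$ for $|S|\le2d$, and $\tilde y_S=0$ otherwise. The next lemma passes from low degree to small families of arbitrary degree.

**Lemma 10.** *For any distinct sets $I_1,\dots,I_N$ with $N\le e^q$, the matrix $(\tilde y_{I_s\oplus I_t})_{s,t}$ has least eigenvalue at least $-e^{-2q}$.*

*Proof.* Give $I_t$ the radius $\rho_t=\mu(1+X_t)$, where the $X_t$ are independent exponential variables of mean one. For a set $I$ in the family, say that

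- $t$ *reaches* $I$ if $\beta|I\oplus I_t|\le\rho_t+\mu$;
- $t$ *captures* $I$ if $\beta|I\oplus I_t|\le\rho_t-\mu$.

Every $t$ captures $I_t$. Given that $t$ reaches $I$, it captures $I$ with probability at least $e^{-2}$.

Let $\mathcal T(I)$ list the indices that reach $I$, up to and including the first one that captures it. A given list has more than $16q$ elements with probability at most $e^{-2q}$, and $\Pr(X_t>2q)=e^{-2q}$. So we can fix radii for which every list has at most $16q$ elements and every $\rho_t+\mu\le(2q+2)\mu\le r$. Then $t\in\mathcal T(I)$ implies $|I\oplus I_t|\le d$.

Say that $t$ *accepts* $I$ if $|W\cap(I\oplus I_t)|\le\rho_t$. Let $\tau(I)$ be the first index in $\mathcal T(I)$ that accepts $I$, or the last index of the list if none does. For each index $t$ and each set $R$ of variables, define
$$v_{t,R}(I)=\mathbf 1[\tau(I)=t]\;\mathbf 1[W\cap(I\oplus I_t)=R]\;z^{(I\oplus I_t)\setminus R}.$$
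This is a function of at most $16qd\le d_1$ variables. By Lemma 5, the matrix
$$G_{I,J}=\sum_{t,R}\tilde{\mathbb E}\big[v_{t,R}(I)v_{t,R}(J)\big]=\tilde{\mathbb E}\big[\mathbf 1[\tau(I)=\tau(J)]\,z^{I\oplus J}\big]$$
is positive semidefinite. We compare it with $\tilde y_{I\oplus J}$.

If $|I\oplus J|>2d$, then the two lists are disjoint and both numbers are zero.

Otherwise let $\mathcal T=\mathcal T(I)\cup\mathcal T(J)$, and consider the sets $I\oplus I_t$ and $J\oplus I_t$ for $t\in\mathcal T$. There are at most $64q$ of them. Each has size at most $3d$, and together they contain at most $d_1$ variables. By Lemma 9, with probability at least $1-64qn^{-c_1q}$ under $\widetilde{\Pr}$, each of these sets $S$ satisfies $\big||W\cap S|-\beta|S|\big|\le\mu$.

On this event, an index of $\mathcal T$ that captures $I$ accepts it, and an index of $\mathcal T$ that accepts $I$ reaches it. Hence $\tau(I)$ is the first index in $\mathcal T$ that accepts $I$. The same holds for $J$.

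If also $z^{I\oplus J}\ne0$, then $W$ avoids $I\oplus J$. In that case the same indices accept $I$ and $J$, and so $\tau(I)=\tau(J)$. Therefore
$$|G_{I,J}-\tilde y_{I\oplus J}|\le64qn^{-c_1q}.$$
The lemma foll0ws because $64qNn^{-c_1q}\le e^{-2q}$ for large $n$. □

Now put $y_\emptyset=1$ and $y_S=\tilde y_S/(1+e^{-2q})$ for $S\ne\emptyset$. By Lemma 10, the associated functional satisfies $L(g^2)\ge0$ whenever $g$ has at most $N=\lfloor e^q\rfloor$ monomials. By Lemma 5,
$$L(f_C)=\frac{\tilde{\mathbb E}f_C(z)+e^{-2q}/8}{1+e^{-2q}}\le e^{-2q}\qquad(C\in\Phi).$$

It remains to apply $L$ to a refutation. The Cauchy–Schwarz inequality on the span of $x^S$ and $f_C$ gives $|L(x^Sf_C)|\le e^{-q}$ for every $S$.

For an arbitrary polynomial $g$ we use Maurey's sampling argument. Draw $N$ independent signed monomials of $g$, with probabilities proportional to the absolute values of the coefficients. Let $\hat g$ be their average multiplied by $\|g\|_1$. Then $L(\hat g^2)\ge0$ and
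$$\mathbb E\hat g^2=(1-1/N)g^2+\|g\|_1^2/N.$$
Hence $L(g^2)\ge-\|g\|_1^2/(N-1)$. Applying $L$ to (1) now shows that the weight is at least $N-1$. Since $q\ge2n^\delta$, and since larger values of $\varepsilon$ follow by passing to subformulas, we obtain our main result.

**Theorem 4.** *For every $\varepsilon>0$ there is $\delta>0$ such that a random 3-SAT formula with $m\le n^{7/5-\varepsilon}$ clauses has the following properties whp.*

- *There is a linear functional $L$ with $L(1)=1$ and $\sum_CL(f_C)\le\exp(-n^\delta)$, such that $L(g^2)\ge0$ for every $g$ with at most $\exp(n^\delta)$ monomials.*
- *Every index family with at most $\exp(n^\delta)$ members has $\operatorname{val}(\mathcal A)\le\exp(-n^\delta)$.*
- *Every refutation has weight at least $\exp(n^\delta)$.*

In [2] the relaxations are used within an enumerative search. The weight bound extends to such searches, even if they may branch on any entry of $Y$.

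**Corollary 1.** *Let $\Phi$ be as in Theorem 4. Consider a search tree in which each inner node branches on the value of a product $x^S$. Suppose that each leaf carries an identity (1) that is valid on the assignments reaching that leaf. Then the weights of these identities sum to at least $\exp(n^\delta)$.*

*Proof.* The indicator of a leaf is a product of factors $(1\pm x^S)/2$. It is therefore idempotent, and its coefficient norm $\|\cdot\|_1$ is at most $1$. Multiply each identity by its indicator, absorb the indicator into the $g_k$ and $h_C$, and sum over the leaves. The result is a refutation whose weight is at most the sum of the weights. □

Table 1 collects the results.

**Table 1.** Partial liftings of random 3-SAT (all entries hold whp)

| Number of clauses | Index family | Value | Refutations |
|---|---|---|---|
| $m\le n^{4/3-\varepsilon}$, $\varepsilon\le\frac1{10}$ | any of size $\le\exp(n^{\varepsilon/3})$ | $0$ | all have $\ge\frac12\exp(n^{\varepsilon/3})$ monomials |
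| $m\le n^{7/5-\varepsilon}$ | any of size $\le\exp(n^\delta)$ | $\le\exp(-n^\delta)$ | all have weight $\ge\exp(n^\delta)$ |
| $m\ge c_*(n\ln n)^{7/5}$ | one of size $\le n+5m+1$ | $\ge n$ | one has weight $O(m^2)$ |

## 7. Future research directions

A good selection of products lowers the number of clauses needed by a polynomially sized lifting from $n^{3/2}$ to $n^{7/5}$, up to factors $n^{o(1)}$. If exponentially small values are disregarded, no selection does better.

Three questions remain. First, between $n^{4/3}$ and $n^{7/5}$ clauses we have not excluded a small partial lifting with a positive but exponentially small value. Doing so would extend Theorem 4 to unrestricted coefficients. Second, Theorem 2 asserts that a good index family exists, but we do not know how to find one in polynomial time. Third, we have not optimized $\delta$, and the true growth of the minimum weight below the threshold is unknown.
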